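\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\shr}{shrink}

\begin{document}

\title{Space-Optimal Deterministic Streaming Low-rank Tensor Approximation via Hierarchical Frequent Directions}
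\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequent Directions finds a nearly best low-rank approximation of a matrix deterministically, in one pass, and in memory proportional to the size of the answer. Its existing tensor version compresses only the streaming mode and stores whole slices. This paper gives a deterministic one-pass sketch that compresses every mode and preserves, within a factor $1\pm\eps$, the distance from the data to every tensor of low CP, Tucker, tensor-train or hierarchical rank. For a fixed order, rank $k$ and large mode size $n$, it stores $O(kn/\eps^2)$ numbers for the CP and Tucker formats and $O(k^2n/\eps^2)$ numbers for tensor trains, whatever the length of the stream. We prove that these bounds are optimal up to the word size, even if only one nearly best model is required. Thus the deterministic cost of accuracy, which is $1/\eps$ for matrices, is $1/\eps^2$ for every order $p\ge3$.
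\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{imulations}, cameras and sensor networks produce tensors one slice at a time, often in quantities that cannot be stored. Such data are commonly summarized by a low-rank model in the CP, Tucker or tensor-train (TT) format. For a tensor of order $p$ with mode size $n$, a CP model of rank $k$ takes about $pkn$ numbers, while a single slice has $n^{p-1}$ entries. One would like to find a nearly best model in one pass, with memory comparable to the size of the model.

For matrices, Frequent Directions (FD) \cite{liberty,glpw} does this deterministically with $O(kn/\eps)$ numbers, and $\Omega(kn/\eps)$ bits are necessary \cite{woodruff}. Yi, Wang, Wang and Wang \cite{yi} observed that streaming Tucker and CP methods depend on randomization or on difficult optimization, and they sought a deterministic tensor analogue of FD. Their algorithm, t-FD, obtains one by changing the model to low tubal rank. It stores $\ell$ full slices, that is, $\ell n^{p-1}$ numbers, as does FD applied to vectorized slices. This leaves open whether the guarantee of FD can be had for the CP, Tucker and TT formats in memory comparable to the model, and at what price.

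This paper answers both questions. The proposed algorithm, hierarchical Frequent Directions (h-FD), runs one copy of FD at each node of a dimension tree. Whenever a node shrinks its data, its ancestors apply the same contraction to theirs. The contributions are as follows.
\begin{itemize}
\item h-FD preserves the approximation error of all low-rank tensors simultaneously, within a factor $1\pm\eps$ (Theorem~\ref{thm:main}). It therefore yields $(1+\eps)$-approximations of rank at most $k$ in each format (Theorem~\ref{thm:proj}). To our knowledge, it is the first deterministic streaming algorithm that does so in memory linear in $n$.
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). For fixed $p\ge3$ and large $n$, the deterministic space complexity is, up to the word size, $\Theta(kn/\eps^2)$ for CP and Tucker and $\Theta(k^2n/\eps^2)$ for TT. For third-order CP approximation, this separates deterministic from randomized algorithms.
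\item A mergeable variant has a leading term that is optimal for CP and Tucker up to logarithmic factors, uniformly in the order $p$ (Theorem~\ref{thm:merge}). It can also read the tensor entry by entry, without ever holding a slice.
\end{itemize}

\section{Related work}

\subsection{Streaming low-rank tensor approximation}

Random linear sketches give one-pass algorithms for the Tucker \cite{malik,sun}, TT \cite{stta} and tree \cite{bucci} formats. The error bounds in \cite{sun,stta,bucci} are quasi-optimal, with factors that depend on the order. Randomized $(1+\eps)$-approximations are given in \cite{swz,mwz}. In particular, Song, Woodruff and Zhong \cite[Appendix K]{swz} approximate an $n\times n\times n$ tensor in the CP format in one pass with $O(kn/\eps)+\mathrm{poly}(k/\eps)$ words.

Deterministic incremental algorithms exist for the Tucker \cite{de}, TT \cite{ttice} and hierarchical Tucker \cite{htrise} formats. They enlarge the ranks as needed to keep the error below a prescribed fraction of the norm of the data. They do not guarantee a nearly best model of a given rank in bounded memory.

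\subsection{Frequent Directions}

FD was introduced by Liberty \cite{liberty}, and its relative-error analysis is given in \cite{glpw}. The algorithm t-FD \cite{yi} runs FD on each frontal slice in the Fourier domain. One can also run FD separately on each single-mode unfolding. This gives Tucker factors with the usual order-dependent loss, but it gives no core tensor.

We borrow several ideas. Preserving all costs up to a common offset is the notion of sketch used for matrices in \cite{fss,cemmp}. Nested bases on a dimension tree are the standard representation of hierarchical tensors \cite{grasedyck}. Bachmayr and Schneider \cite{bachmayr} studied soft thresholding of the unfoldings of such tensors in an offline setting. Our mergeable variant uses the merge-and-reduce scheme of \cite{bentley,fss}.

\section{Notations and preliminaries}

Let $p\ge3$, $H=\RR^{n_2}\otimes\cdots\otimes\RR^{n_p}$ and $N=\dim H$. The input $\cA\in\RR^{n_1}\otimes H$ arrives as its horizontal slices $\cA_1,\dots,\cA_{n_1}\in H$. Its \emph{Gram matrix} is $\sum_t\cA_t\cA_t^T$, with slices regarded as vectors.

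For $\alpha\subseteq\{2,\dots,p\}$, the unfolding $\cX_{[\alpha]}$ has its rows indexed by the modes in $\alpha$ and its columns by all other modes. A matrix on $\bigotimes_{j\in\alpha}\RR^{n_j}$ acts on a tensor by multiplying this unfolding from the left. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A \emph{contraction} is a linear map of operator norm at most one. The spectral norm $\|\cX\|_\sigma$ is the largest inner product of $\cX$ with an outer product of $p$ unit vectors.

\begin{definition}[Dimension tree, \cite{grasedyck}]
A dimension tree is a binary tree of sets of modes. Its root is $\omega=\{2,\dots,p\}$, its leaves are the singletons, and each internal node $\alpha$ is the disjoint union of its children $\alpha'$ and $\alpha''$. It has $m=2p-3$ nodes. Given positive integers $k_\alpha$, let $\MM$ be the set of tensors $\cX$ with $\rank\cX_{[\alpha]}\le k_\alpha$ at every node.
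\end{definition}

\begin{definition}[Formats]
A tensor has CP rank at most $k$ if it is a sum of $k$ outer products. It has Tucker rank at most $k$ if all $p$ single-mode unfoldings have rank at most $k$. It has TT rank at most $k$ if $\rank\cX_{[\{j,\dots,p\}]}\le k$ for $2\le j\le p$.
\end{definition}

Take the tree whose internal nodes are $\{j,\dots,p\}$ for $2\le j<p$. The tensors of rank at most $k$ in each format lie in $\MM$ for the following choices:
\begin{equation}\label{eq:ranks}
\text{CP: } k_\alpha=k;\qquad
\text{Tucker: } k_\alpha=k^{\min\{|\alpha|,\,p-|\alpha|\}};\qquad
\text{TT: } k_\alpha=\begin{cases}k,&p\in\alpha,\\ k^2,&p\notin\alpha.\end{cases}
\end{equation}

\begin{definition}[Streaming approximation problem]
Fix a format. A \emph{rank-$k$ model} is a subspace $S\subseteq H$ spanned by the slices of a tensor of rank at most $k$. With $P_S$ the orthogonal projector onto $S$, put
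\[
\cost(\cA,S)=\|\cA-P_S\cA\|_F^2,\qquad \OPT(\cA)=\inf_S\cost(\cA,S).
\]
The problem is to read the slices once and return a rank-$k$ model of cost at most $(1+\eps)\OPT(\cA)$. The \emph{memory} of an algorithm is what it retains between consecutive slices.
\end{definition}

Each format is closed under linear maps on mode~1. Hence every tensor with slices in a rank-$k$ model has rank at most $k$, and $\OPT(\cA)$ is the squared distance from $\cA$ to the tensors of rank at most $k$. A model has dimension at most $k$, and its cost depends only on the Gram matrix of $\cA$. For CP the infimum may be zero without being attained. In that case an arbitrarily small additive error must be allowed, as usual.

\begin{definition}[Shrinkage]
Let $\Sigma\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_i$. Its \emph{threshold} is $\delta=\lambda_\ell$, or $\delta=0$ if $\Sigma$ has fewer than $\ell$ rows. Define
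\[
\shr_\ell(\Sigma)=\sum_{i:\ \lambda_i>\delta}\sqrt{1-\delta/\lambda_i}\;u_iu_i^T .
\]
\end{definition}

The matrix $M=\shr_\ell(\Sigma)$ is a symmetric contraction of rank less than $\ell$. It commutes with $\Sigma$, and its range lies in that of $\Sigma$. One step of FD replaces $\Sigma$ by $M\Sigma M$.

\section{The proposed h-FD algorithm}

\subsection{Algorithmic procedure}

The usual analysis treats the shrinking step as a subtraction from the covariance. We treat it as a linear map applied to all the data seen so far. Maps on different modes can then be combined by tensor products. In Algorithm~\ref{alg:hfd}, each node applies the current maps of its children to its old data and to the new slice, and then shrinks the result. The large matrices in the algorithm are never formed; Section~\ref{sec:complexity} describes their representation.

\begin{algorithm}[!htb]
\caption{Hierarchical FD (h-FD)}\label{alg:hfd}
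\begin{algorithmic}[1]
\REQUIRE slices $\cA_1,\dots,\cA_{n_1}$, a dimension tree, sketch sizes $\ell_\alpha$
\ENSURE a sketch $\cB$ with fewer than $\ell_\omega$ slices, and an offset $\tau$
\STATE $R^\alpha\leftarrow0$ for every node $\alpha$
\FOR{$t=1,\dots,n_1$}
\FOR{each node $\alpha$, children before parents}
\STATE $J_t^\alpha\leftarrow I$ if $\alpha$ is a leaf, and $J_t^\alpha\leftarrow K_t^{\alpha'}\otimes K_t^{\alpha''}$ otherwise
\STATE $\Sigma\leftarrow J_t^\alpha\,(R^\alpha+aa^T)\,(J_t^\alpha)^T$, where $a=(\cA_t)_{[\alpha]}$
\STATE $M\leftarrow\shr_{\ell_\alpha}(\Sigma)$, \quad $R^\alpha\leftarrow M\Sigma M$, \quad $K_t^\alpha\leftarrow MJ_t^\alpha$
\ENDFOR
\ENDFOR
\STATE Let $\cB$ have the slices $\sqrt{\lambda}\,u$, where $(\lambda,u)$ ranges over the eigenpairs of $R^\omega$ with $\lambda>0$
\STATE $\tau\leftarrow\|\cA\|_F^2-\|\cB\|_F^2$, where $\|\cA\|_F^2$ is kept as a running sum
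\end{algorithmic}
\end{algorithm}

The algorithm implicitly defines a tensor $\tA$ of the same size as $\cA$, with slices
\[
\tA_t=K_{n_1}^\omega\cdots K_{t+1}^\omega K_t^\omega\cA_t .
\]
Both $\tA$ and $\cB$ have Gram matrix $R^\omega$. All the maps are contractions, so $\tau=\|\cA\|_F^2-\|\tA\|_F^2\ge0$. The length $n_1$ need not be known, and the bounds below hold after every slice.

\subsection{Error bounds}

\begin{theorem}[Distance and spectral errors]\label{thm:main}
Suppose that $\gamma:=\sum_\alpha\sqrt{k_\alpha/\ell_\alpha}\le1/20$. Then, for every input $\cA$ and every $\cX\in\MM$ of the same size,
\begin{align}
\Big|\,\|\tA-\cX\|_F^2+\tau-\|\cA-\cX\|_F^2\,\Big|&\le60\gamma\,\|\cA-\cX\|_F^2,\label{eq:dist}\\
\|\cA-\tA\|_\sigma&\le5\Big(\sum_\alpha\ell_\alpha^{-1/2}\Big)\|\cA-\cX\|_F.\label{eq:spec}
\end{align}
\end{theorem}

\begin{theorem}[Projection error]\label{thm:proj}
Fix a format and $0<\eps\le1$. Take $k_\alpha$ from \eqref{eq:ranks} and $\ell_\alpha=\lceil(180m/\eps)^2k_\alpha\rceil$. Then every rank-$k$ model $S$ satisfies
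\begin{equation}\label{eq:pcp}
|\cost(\cB,S)+\tau-\cost(\cA,S)|\le\frac{\eps}{3}\cost(\cA,S).
\end{equation}
If a rank-$k$ model $S$ has $\cost(\cB,S)\le\beta\OPT(\cB)$ with $\beta\ge1$, then
\[
\cost(\cA,S)\le\|\cA-P_S\tA\|_F^2\le\beta(1+\eps)\OPT(\cA).
\]
The memory used, in real numbers, is as follows, where the sums run over $j\ge2$:
\[
\begin{array}{ll}
\text{CP:}&O\big(p^2\eps^{-2}k\sum_jn_j+p^7\eps^{-6}k^3\big),\\[2pt]
\text{Tucker:}&O\big(p^2\eps^{-2}k\sum_jn_j+p^7\eps^{-6}k^p\big),\\[2pt]
\text{TT:}&O\big(p^2\eps^{-2}k^2\sum_jn_j+p^7\eps^{-6}k^4\big).
\end{array}
\]
\end{theorem}

The factor $k^p$ is the size of the Tucker core. The other two bounds are polynomial in the order.

\begin{remark}
Since \eqref{eq:dist} holds throughout $\MM$, constraints such as nonnegativity, sparsity or symmetry can be chosen after the stream has ended. The theorems concern the sketch. Finding the best model for a given tensor is NP-hard in general \cite{hillar}, and any exact or approximate offline solver may be run on $\cB$. The size of that problem does not depend on the $n_j$. Indeed, each single-mode unfolding of $\cB$ has rank less than the corresponding sketch size, and projecting a candidate onto the column spaces of these unfoldings increases neither its rank nor its distance to $\cB$.
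\end{remark}

\subsection{Extension to high orders and entrywise streams}

The factor $p^2$ in the leading term can be exchanged for $\log^2n_1$. Algorithm~\ref{alg:merge} does so by compressing blocks of the stream. Assume that $n_1$ is known, and let $L=1+\lceil\log_2n_1\rceil$. For $1\le h\le L$, the \emph{blocks of level $h$} are the consecutive groups of $2^{h-1}$ slices; the last group may be shorter.

The same scheme applies when single entries arrive in lexicographic order. Round each $n_j$ up to a power of two, form consecutive groups of $2^{h-1}$ positions, and delete the added positions. Now $L=1+\sum_{j=1}^p\lceil\log_2n_j\rceil$. In both cases every block is a Cartesian product of index sets, and we treat it as a tensor in its own right.

\begin{algorithm}[!htb]
\caption{Mergeable h-FD}\label{alg:merge}
\begin{algorithmic}[1]
\FOR{each block, as soon as it is complete, lower levels first}
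\STATE Let $\cY$ be the raw block at level 1; otherwise assemble $\cY$ from the stored sub-blocks and discard them
\STATE $K\leftarrow I$
\FOR{each node $\alpha$, children before parents}
\STATE $M^\alpha\leftarrow\shr_{\ell_\alpha}\big((K\cY)_{[\alpha]}(K\cY)_{[\alpha]}^T\big)$, \quad $K\leftarrow M^\alpha K$
\ENDFOR
\STATE Store $\widehat{\cY}=K^TK\cY$
\ENDFOR
\STATE Let $\tA$ be the tensor stored at level $L$, and define $\cB$ and $\tau$ from its Gram matrix as before
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Mergeable sketch]\label{thm:merge}
Let $0<\eps\le1$ and $\ell_\alpha=\lceil256Lk_\alpha/\eps^2\rceil$. Algorithm~\ref{alg:merge} satisfies \eqref{eq:dist} with $\eps/3$ in place of $60\gamma$, and it satisfies the error bounds of Theorem~\ref{thm:proj}. It computes $\cB$ and $\tau$ with a memory of
\[
O\Big(L^2\eps^{-2}\sum_{j\ge2}k_{\{j\}}n_j\Big)+\mathrm{poly}\big(p,L,1/\eps,\max_\alpha k_\alpha\big)
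\]
real numbers. For entrywise streams this bound includes all workspace.
\end{theorem}

\subsection{Comparison to matrix FD and lower bounds}

Matrix FD needs only $O(k/\eps)$ directions, whereas h-FD uses $O(k/\eps^2)$. The next theorem shows that no deterministic algorithm can avoid this increase.

\begin{theorem}[Space lower bound]\label{thm:lower}
Let $p\ge3$, $n_1\ge5k$ and $n_2,\dots,n_p\ge2$, and let $q$ be a positive integer. Consider a deterministic one-pass algorithm that always returns a subspace of $H$ of dimension at most $k$ and cost at most $(1+\eps)\OPT(\cA)$. The subspace need not be a model.
\begin{enumerate}
\item[(a)] In any of the three formats, if $q\le(100\eps)^{-2}$ and $n_2\ge k(q+1)$, the algorithm needs at least $\frac18kq\sum_{j\ge3}(n_j-1)$ bits of memory.
\item[(b)] In the TT format, if $q\le(20000\eps)^{-2}$ and $n_3\ge k(q+1)$, it needs at least $\frac1{16}k^2q(n_2-1)$ bits.
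\end{enumerate}
Both bounds remain valid if the entries have $O(\log(N/\eps))$ bits and an additive error $\eps k/2$ is allowed.
\end{theorem}

Theorems~\ref{thm:proj} and~\ref{thm:lower} together give the following.

\begin{corollary}
Fix $p\ge3$. Let $\eps\le1/20000$, $n_1\ge5k$ and $n_2=\dots=n_p=n$, where $n$ exceeds a suitable polynomial in $k/\eps$. For deterministic streaming CP or Tucker approximation, $O(kn/\eps^2)$ numbers suffice and $\Omega(kn/\eps^2)$ bits are necessary. For TT approximation the same holds with $k^2n/\eps^2$.
\end{corollary}

\begin{remark}
The constants in Theorem~\ref{thm:lower} do not depend on $p$. For CP and Tucker with large equal mode sizes, the leading term in Theorem~\ref{thm:merge} is therefore optimal within $O(L^2)$ and the word size, for all orders. Also, randomized third-order CP approximation needs only $O(kn/\eps)+\mathrm{poly}(k/\eps)$ words \cite{swz}. Randomness thus saves a factor $1/\eps$, up to the word size. No such saving is possible for matrices \cite{woodruff}.
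\end{remark}

\subsection{Complexity analysis}\label{sec:complexity}

Write the shrinkage matrix at node $\alpha$ as $U^\alpha\Omega^\alpha(U^\alpha)^T$. Here $U^\alpha$ holds the fewer than $\ell_\alpha$ retained eigenvectors, and $\Omega^\alpha$ is diagonal. Then $R^\alpha=U^\alpha\Theta^\alpha(U^\alpha)^T$ with $\Theta^\alpha$ diagonal, and $K^\alpha=U^\alpha W^\alpha$ with $W^\alpha=\Omega^\alpha(U^\alpha)^TJ^\alpha$.

At an internal node the range of $\Sigma$ lies in that of $J^\alpha$, and hence in that of $U^{\alpha'}\otimes U^{\alpha''}$. So there is a matrix $T^\alpha$ with orthonormal columns, of size at most $\ell_{\alpha'}\ell_{\alpha''}\times\ell_\alpha$, such that
\begin{equation}\label{eq:nested}
U^\alpha=(U^{\alpha'}\otimes U^{\alpha''})T^\alpha,\qquad
W^\alpha=\Omega^\alpha(T^\alpha)^T(W^{\alpha'}\otimes W^{\alpha''}).
\end{equation}
It suffices to store $U^\alpha$ at the leaves, $T^\alpha$ at the internal nodes, and all $\Theta^\alpha$. This takes
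\begin{equation}\label{eq:memory}
O\Big(\sum_{j\ge2}n_j\ell_{\{j\}}+\sum_{\alpha\text{ internal}}\ell_\alpha\ell_{\alpha'}\ell_{\alpha''}\Big)
\end{equation}
numbers. If $\tA$ is wanted as well, its coordinates in the basis $U^\omega$ take another $n_1\ell_\omega$ numbers.

In an update, the new $T^\alpha$ consists of leading eigenvectors of
\[
(W^{\alpha'}\otimes W^{\alpha''})(R^\alpha_{\rm old}+aa^T)(W^{\alpha'}\otimes W^{\alpha''})^T.
\]
The old state enters only through $T^\alpha_{\rm old}$, $\Theta^\alpha_{\rm old}$ and the small matrices $W^{\alpha'}U^{\alpha'}_{\rm old}$ and $W^{\alpha''}U^{\alpha''}_{\rm old}$. The latter are computed recursively from \eqref{eq:nested}. With $n=\max_{j\ge2}n_j$ and $\ell=\max_\alpha\ell_\alpha$, a dense slice takes $N\cdot\mathrm{poly}(p,n,\ell)$ operations. A slice given as a sum of $s$ outer products, such as a slice with $s$ nonzero entries, takes $\mathrm{poly}(p,n,\ell,s)$ operations.

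As is customary for FD, these counts assume exact arithmetic and exact eigendecompositions. Remark~\ref{rem:round} shows that the stored numbers can be rounded to logarithmically many bits.

\section{Proofs}

\subsection{Some useful lemmas and properties}

\begin{lemma}\label{lem:shrink}
Let $M=\shr_\ell(\Sigma)$, with threshold $\delta$. Then
\[
\|\Sigma-M\Sigma M\|\le\delta,\qquad \tr(\Sigma-M\Sigma M)\ge\ell\delta,\qquad \|(I-M)\Sigma M\|\le\delta/2 .
\]
\end{lemma}

\begin{proof}
On a common eigenvector, let $\Sigma$ have eigenvalue $\lambda$ and $M$ have eigenvalue $f\in[0,1]$. Then $\lambda(1-f^2)=\min\{\lambda,\delta\}$, which gives the first two bounds. The third follows from $f(1-f)\le(1-f^2)/2$.
\end{proof}

A covariance bound for each mode does not describe how the modes interact. The next lemma gives more. FD approximates the data matrix itself, and its error is nearly orthogonal to what it keeps. Both facts survive arbitrary contractions between the steps.

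\begin{lemma}[FD under contractions]\label{lem:drift}
Let $a_1,a_2,\dots$ be matrices with the same number of rows, and let $J_1,J_2,\dots$ be square contractions of that size. Starting from empty matrices $Y_0$ and $B_0$, define
\[
Y_t=J_t[\,Y_{t-1},\ a_t\,],\qquad C_t=J_t[\,B_{t-1},\ a_t\,],\qquad B_t=M_tC_t,
\]
where $M_t=\shr_\ell(C_tC_t^T)$ has threshold $\delta_t$. Put $E_t=Y_t-B_t$ and $\Delta_t=\delta_1+\dots+\delta_t$. Then
\[
\|E_tB_t^T\|\le\Delta_t/2,\qquad \|E_t\|^2\le2\Delta_t,\qquad \ell\Delta_t\le\sum_{s\le t}\|a_s\|_F^2-\|B_t\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_t=C_tC_t^T$, $Z_t=E_tB_t^T$ and $G_t=Y_tY_t^T-B_tB_t^T$. Since $E_t=J_t[E_{t-1},0]+(I-M_t)C_t$, we have
\[
Z_t=J_tZ_{t-1}J_t^TM_t+(I-M_t)\Sigma_tM_t .
\]
The definitions also give
\[
G_t=J_tG_{t-1}J_t^T+(\Sigma_t-M_t\Sigma_tM_t).
\]
By Lemma~\ref{lem:shrink} and induction, $\|Z_t\|\le\Delta_t/2$ and $\|G_t\|\le\Delta_t$. Expanding $Y_t=B_t+E_t$ yields $E_tE_t^T=G_t-Z_t-Z_t^T$, so $\|E_t\|^2\le2\Delta_t$. Finally,
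\[
\|B_t\|_F^2\le\|C_t\|_F^2-\ell\delta_t\le\|B_{t-1}\|_F^2+\|a_t\|_F^2-\ell\delta_t .
\]
Summing these inequalities proves the last bound.
\end{proof}

We now turn to Algorithm~\ref{alg:hfd} and fix its run on $\cA$. Let $\Phi^\alpha$ be the linear map on $\RR^{n_1}\otimes H$ that applies $K_{n_1}^\alpha\cdots K_t^\alpha$ to slice $t$. Define $\Psi^\alpha$ in the same way from $J_{n_1}^\alpha\cdots J_t^\alpha$. These maps are contractions, and maps belonging to disjoint nodes commute. At a leaf, $\Psi^\alpha=I$. At an internal node, the mixed-product rule for Kronecker products gives $\Psi^\alpha=\Phi^{\alpha'}\Phi^{\alpha''}$. Also $\tA=\Phi^\omega\cA$.

Put $\cE^\alpha=(\Psi^\alpha-\Phi^\alpha)\cA$, and let $\Delta_\alpha$ be the sum of the thresholds used at node $\alpha$.

\begin{property}\label{prop:node}
For every node $\alpha$,
\[
\big\|\cE^\alpha_{[\alpha]}(\Phi^\alpha\cA)_{[\alpha]}^T\big\|\le\Delta_\alpha/2,\qquad
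\big\|\cE^\alpha_{[\alpha]}\big\|^2\le2\Delta_\alpha,\qquad
\ell_\alpha\Delta_\alpha\le\|\cA\|_F^2-\|\Phi^\alpha\cA\|_F^2 .
\]
\end{property}

\begin{proof}
Apply Lemma~\ref{lem:drift} with $a_t=(\cA_t)_{[\alpha]}$ and $J_t=J_t^\alpha$. By induction, $B_tB_t^T$ is the value of $R^\alpha$ after step $t$, and $M_tJ_t=K_t^\alpha$. Hence $B_{n_1}=(\Phi^\alpha\cA)_{[\alpha]}$ and $Y_{n_1}=(\Psi^\alpha\cA)_{[\alpha]}$.
\end{proof}

Call a set $F$ of pairwise disjoint nodes a \emph{family}, and put $\Phi^F=\prod_{\alpha\in F}\Phi^\alpha$. The empty family is allowed and gives the identity.

\begin{property}\label{prop:tel}
For every family $F$,
\[
\cA-\Phi^F\cA=\sum_\alpha\Phi^{F_\alpha}\cE^\alpha .
\]
The sum runs over the nodes contained in a member of $F$, and each $F_\alpha$ is a family whose members are disjoint from $\alpha$.
\end{property}

\begin{proof}
Choose $\alpha\in F$. Form $F'$ by replacing $\alpha$ with its children, or by deleting it if it is a leaf. Then $\Phi^{F'}\cA-\Phi^F\cA=\Phi^{F\setminus\{\alpha\}}\cE^\alpha$. Repeat until the family is empty, and add the identities.
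\end{proof}

\subsection{Error bounds of the proposed h-FD}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The maps $\Phi^\alpha$ act differently on different slices, so they can increase ranks. The usual tail bound for FD therefore does not bound $\Delta_\alpha$ in terms of $\cA$. We instead introduce one quantity that controls all nodes and bound it in terms of itself. Let
\[
D=\max_F\,2\ip{\cA}{\cA-\Phi^F\cA},
\]
where $F$ ranges over all families. For a contraction $\Phi$,
\[
2\ip{\cA}{\cA-\Phi\cA}=\|\cA-\Phi\cA\|_F^2+\big(\|\cA\|_F^2-\|\Phi\cA\|_F^2\big).
\]
Both terms on the right are nonnegative, and the left side is unchanged when $\Phi$ is replaced by $\Phi^T$. With Property~\ref{prop:node}, this shows that for all $F$ and $\alpha$,
\begin{equation}\label{eq:D}
\|\cA-\Phi^F\cA\|_F^2\le D,\qquad \|\cA-(\Phi^F)^T\cA\|_F^2\le D,\qquad \ell_\alpha\Delta_\alpha\le D .
\end{equation}

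Fix $\cX\in\MM$, and write $r=\|\cA-\cX\|_F$ and $\gamma_\alpha=\sqrt{k_\alpha/\ell_\alpha}$. Consider one term $\Lambda\cE^\alpha$ of Property~\ref{prop:tel}, where $\Lambda=\Phi^{F_\alpha}$. The map $\Lambda$ involves only mode~1 and modes outside $\alpha$. It therefore multiplies the $\alpha$-unfolding from the right by a contraction, and so does $\Lambda^T$.

Let $P$ be the orthogonal projector onto the column space of $\cX_{[\alpha]}$. Then $\rank P\le k_\alpha$ and $P\Lambda^T\cX=\Lambda^T\cX$. Hence
\[
\ip{\Lambda\cE^\alpha}{\cX}=\ip{P\cE^\alpha}{\Lambda^T\cX}
=\ip{P\cE^\alpha}{\Phi^\alpha\cA}+\ip{P\cE^\alpha}{\Lambda^T\cX-\Phi^\alpha\cA}.
\]
The first term equals $\tr\big(P\cE^\alpha_{[\alpha]}(\Phi^\alpha\cA)_{[\alpha]}^T\big)$. By Property~\ref{prop:node} and \eqref{eq:D}, its absolute value is at most $k_\alpha\Delta_\alpha/2\le\gamma_\alpha^2D/2$. For the second term we have $\|P\cE^\alpha\|_F\le\sqrt{2k_\alpha\Delta_\alpha}\le\gamma_\alpha\sqrt{2D}$ and
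\[
\|\Lambda^T\cX-\Phi^\alpha\cA\|_F\le\|\Lambda^T(\cX-\cA)\|_F+\|\Lambda^T\cA-\cA\|_F+\|\cA-\Phi^\alpha\cA\|_F\le r+2\sqrt D .
\]
Summing over the nodes gives, for every family $F$,
\begin{equation}\label{eq:key}
|\ip{\cA-\Phi^F\cA}{\cX}|\le\tfrac12\gamma^2D+\gamma\sqrt{2D}\,\big(r+2\sqrt D\big).
\end{equation}

Now take a family $F$ that attains $D$. By \eqref{eq:D} and \eqref{eq:key},
\[
\frac D2=\ip{\cA-\cX}{\cA-\Phi^F\cA}+\ip{\cX}{\cA-\Phi^F\cA}
\le(1+\sqrt2\gamma)\,r\sqrt D+\Big(\frac{\gamma^2}2+2\sqrt2\gamma\Big)D .
\]
For $\gamma\le1/20$ we have $1+\sqrt2\gamma\le1.071$ and $\frac12-\frac{\gamma^2}{2}-2\sqrt2\gamma\ge0.357$. Therefore $\sqrt D\le3r$.

Since $\tau=\|\cA\|_F^2-\|\tA\|_F^2$, the left side of \eqref{eq:dist} equals $2|\ip{\cA-\tA}{\cX}|$. By \eqref{eq:key} with $F=\{\omega\}$, this is at most $(9\gamma+42\sqrt2)\gamma r^2\le60\gamma r^2$.

The spectral norm of a tensor is at most the operator norm of any unfolding. So each term of Property~\ref{prop:tel} has spectral norm at most $\sqrt{2\Delta_\alpha}\le3\sqrt2\,r/\sqrt{\ell_\alpha}$. Summing these bounds proves \eqref{eq:spec}.
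\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
The sketch sizes give $\gamma\le\eps/180$. Every tensor $\cX$ with slices in $S$ lies in $\MM$, so
\begin{equation}\label{eq:two}
(1-\eps/3)\|\cA-\cX\|_F^2\le\|\tA-\cX\|_F^2+\tau\le(1+\eps/3)\|\cA-\cX\|_F^2 .
\end{equation}
Minimize over such $\cX$ and use $\cost(\tA,S)=\cost(\cB,S)$. This proves \eqref{eq:pcp}. Taking the infimum over models then gives $\OPT(\cB)+\tau\le(1+\eps/3)\OPT(\cA)$.

Suppose that $\cost(\cB,S)\le\beta\OPT(\cB)$. Since $\tau\ge0$, inequality \eqref{eq:two} with $\cX=P_S\tA$ yields
\[
\cost(\cA,S)\le\|\cA-P_S\tA\|_F^2\le\frac{\cost(\cB,S)+\tau}{1-\eps/3}\le\beta\,\frac{1+\eps/3}{1-\eps/3}\OPT(\cA)\le\beta(1+\eps)\OPT(\cA).
\]
The memory bounds follow from \eqref{eq:memory}. Indeed, $k_\alpha k_{\alpha'}k_{\alpha''}$ is at most $k^3$ for CP, $k^{p-|\alpha|}k^{|\alpha|}=k^p$ for Tucker, and $k^4$ for TT.
\end{proof}

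\begin{remark}[Rounding the state]\label{rem:round}
Suppose that the stored numbers are rounded after each slice, and the bases are orthonormalized again when read. Suppose this changes each $R^\alpha$ by at most $\eta$ in nuclear norm. Define $\tA$ from the maps that are actually computed. Contractions do not amplify errors, so the matrix being shrunk is within $n_1\eta$ of $\Sigma_t$ in nuclear norm. Lemma~\ref{lem:shrink} then holds for $\Sigma_t$ with $\delta_t+2n_1\eta$ in place of $\delta_t$, apart from a loss of $(2\ell+2)n_1\eta$ in the trace bound.

Put $\xi=(2\ell+2)n_1^2\eta$. The proof of Theorem~\ref{thm:main} applies with $D+\xi$ in place of $D$ and $r+\sqrt\xi$ in place of $r$. It bounds the left side of \eqref{eq:dist} by $120\gamma r^2+6\xi$. For polynomially bounded entries, words of $O(\log(n_1N\ell))$ bits therefore suffice, at the price of an inverse-polynomial additive error. Theorem~\ref{thm:lower} allows such an error.
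\end{remark}

\subsection{Error bounds of the mergeable variant}

Let $\gamma_0=\max_\alpha\sqrt{k_\alpha/\ell_\alpha}$.

\begin{lemma}\label{lem:sweep}
Let $\widehat\cY$ be computed from $\cY$ as in Algorithm~\ref{alg:merge}, and put $d=\|\cY\|_F^2-\|\widehat\cY\|_F^2\ge0$. For every $\cX\in\MM$ of the same size as $\cY$,
\[
|\ip{\cY-\widehat\cY}{\cX}|\le\gamma_0\big(d+\sqrt d\,\|\cY-\cX\|_F\big).
\]
\end{lemma}

\begin{proof}
Let $K_{<\alpha}$ be the value of $K$ just before node $\alpha$ is processed, and let $K$ denote the final value. Put $Q_\alpha=(I-(M^\alpha)^2)^{1/2}K_{<\alpha}$. Telescoping gives $I-K^TK=\sum_\alpha Q_\alpha^TQ_\alpha$. So
\[
|\cZ|_Q^2:=\sum_\alpha\|Q_\alpha\cZ\|_F^2=\|\cZ\|_F^2-\|K\cZ\|_F^2
\]
defines a seminorm bounded by the Frobenius norm. Since $\|\widehat\cY\|_F\le\|K\cY\|_F$, we have $|\cY|_Q^2\le d$.

If $\Sigma$ is the matrix shrunk at $\alpha$, then $(Q_\alpha\cY)_{[\alpha]}(Q_\alpha\cY)_{[\alpha]}^T=\Sigma-M^\alpha\Sigma M^\alpha$. Lemma~\ref{lem:shrink} gives $\|(Q_\alpha\cY)_{[\alpha]}\|\le\|Q_\alpha\cY\|_F/\sqrt{\ell_\alpha}$.

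Each node processed before $\alpha$ is contained in $\alpha$ or disjoint from it. So each factor of $Q_\alpha$ multiplies the $\alpha$-unfolding from the left or from the right. Thus $(Q_\alpha\cX)_{[\alpha]}$ has rank at most $k_\alpha$ and nuclear norm at most $\sqrt{k_\alpha}\|Q_\alpha\cX\|_F$. It follows that
\[
|\ip{\cY-\widehat\cY}{\cX}|\le\sum_\alpha|\ip{Q_\alpha\cY}{Q_\alpha\cX}|\le\gamma_0|\cY|_Q|\cX|_Q\le\gamma_0|\cY|_Q\big(|\cY|_Q+\|\cY-\cX\|_F\big).
\]
The bound $|\cY|_Q^2\le d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Let $\cA^0=\cA$, and let $\cA^h$ be assembled from the outputs of all blocks of level $h$. Thus $\cA^L=\tA$. Put $d_h=\|\cA^{h-1}\|_F^2-\|\cA^h\|_F^2\ge0$, and fix $\cX\in\MM$. The restriction of $\cX$ to a block is in $\MM$, because its unfoldings are submatrices of those of $\cX$. Summing Lemma~\ref{lem:sweep} over the blocks of level $h$ and using the Cauchy--Schwarz inequality gives
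\[
|\ip{\cA^{h-1}-\cA^h}{\cX}|\le\gamma_0\big(d_h+\sqrt{d_h}\,\|\cA^{h-1}-\cX\|_F\big).
\]
Define
\[
v_h=\|\cA^h-\cX\|_F^2+d_1+\dots+d_h=\|\cA-\cX\|_F^2+2\ip{\cA-\cA^h}{\cX},
\]
and let $v=\max_{0\le h\le L}v_h$. Then $\sum_hd_h\le v$ and $\|\cA^h-\cX\|_F^2\le v$. Hence, for all $h$,
\[
|v_h-v_0|\le2\gamma_0\big(v+\sqrt{Lv}\sqrt v\big)\le4\gamma_0\sqrt L\,v\le\eps v/4 .
\]
This implies $v\le4v_0/3$ and then $|v_L-v_0|\le\eps v_0/3$, which is the claimed form of \eqref{eq:dist}. The error bounds of Theorem~\ref{thm:proj} follow as before.

It remains to bound the memory. The final matrix $K$ equals $K^\omega$, where $K^\alpha=M^\alpha$ at a leaf and $K^\alpha=M^\alpha(K^{\alpha'}\otimes K^{\alpha''})$ otherwise. At an internal node, the range of $M^\alpha$ lies in that of $K^{\alpha'}\otimes K^{\alpha''}$. So \eqref{eq:nested} applies, and $\widehat\cY=(W^\omega)^T(W^\omega\cY)$. This expresses each slice by fewer than $\ell_\omega$ coordinates in a nested basis of size \eqref{eq:memory}.

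The matrix $K$ depends on $\cY$ only through its Gram matrix, and it acts identically on all slices. A stored block of whole slices can therefore be replaced by fewer than $\ell_\omega$ slices with the same Gram matrix. This does not affect the final Gram matrix. At most $L+1$ blocks are stored at a time, which gives the stated bound.

For entrywise streams, each $\cY$ is a single entry or is assembled from at most two stored tensors. It thus has a nested representation with ranks at most $2\ell_\alpha$. After the leaf bases are orthonormalized, all remaining operations are on matrices of size $\mathrm{poly}(\ell)$, as in \cite{grasedyck}. So the workspace obeys the same bound.
\end{proof}

\subsection{Lower bounds}

We prove Theorem~\ref{thm:lower} for real inputs, allowing the algorithm the cost $(1+\eps)\OPT(\cA)+\eps k$. All inputs used below have at most $5k$ nonzero slices and squared norm $O(k)$. Rounding their entries to $O(\log(N/\eps))$ bits therefore changes every cost by at most $\eps k/6$. An algorithm for rounded inputs with additive error $\eps k/2$ thus gives an algorithm of the kind considered here. This accounts for the last sentence of the theorem.

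The algorithm returns only one subspace, but the next lemma forces it to remember cost differences. The rest of the stream can be chosen so that any two given models are tied for the optimum.

\begin{lemma}\label{lem:sep}
Consider two prefixes of $k$ slices whose Gram matrices $C$ and $C'$ have norm at most $\lambda$, where $\lambda\ge1$. Suppose that there are rank-$k$ models $S_+$ and $S_-$ of dimension $k$ such that
\[
g:=\tr\big((C-C')(P_{S_+}-P_{S_-})\big)>16\eps\lambda k .
\]
Then the two prefixes lead to different memory states.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the sum of $S_+$, $S_-$ and the ranges of $C$ and $C'$. It has rank at most $4k$. The matrix $\lambda\Pi-(C+C')/2$ is positive semidefinite, so it is the Gram matrix of $4k$ slices. Append these slices, followed by zero slices, to both prefixes.

The resulting inputs $\cA^+$ and $\cA^-$ have Gram matrices $\lambda\Pi\pm\Gamma$, where $\Gamma=(C-C')/2$. Thus
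\[
\cost(\cA^\pm,S)=\tr\big((\lambda\Pi\pm\Gamma)(I-P_S)\big).
\]
Put $\mu=\lambda(\rank\Pi-k)\le3\lambda k$. Every subspace $S$ of dimension at most $k$ satisfies
\[
\cost(\cA^+,S)+\cost(\cA^-,S)\ge2\mu,
\]
whereas
\[
\OPT(\cA^+)+\OPT(\cA^-)\le\cost(\cA^+,S_+)+\cost(\cA^-,S_-)=2\mu-g/2 .
\]
If the two states were equal, the algorithm would return the same subspace on both inputs. Then $2\mu\le(1+\eps)(2\mu-g/2)+2\eps k$. This gives $g\le4\eps\mu+4\eps k\le16\eps\lambda k$, a contradiction.
\end{proof}

We also use the following packing fact. By Hoeffding's inequality, a Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}$ of $\{\pm1\}^b$. By greedy selection, a subset of density $\theta$ therefore contains at least $\theta e^{b/8}$ points at pairwise distance at least $b/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Choose orthonormal vectors $e_{s,i}\in\RR^{n_2}$ for $1\le s\le k$ and $0\le i\le q$. For $j\ge3$ choose a unit vector $f_j\in\RR^{n_j}$. Identify $\bigoplus_{j\ge3}f_j^\perp$ with $\RR^\nu$, where $\nu=\sum_{j\ge3}(n_j-1)$. For $y=(y_3,\dots,y_p)\in\RR^\nu$ put
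\[
f=\bigotimes_{j\ge3}f_j,\qquad
\iota(y)=\sum_{j\ge3}f_3\otimes\cdots\otimes y_j\otimes\cdots\otimes f_p,\qquad
z(y)=\bigotimes_{j\ge3}(f_j+y_j).
\]
The map $\iota$ is an isometry into $f^\perp$. Moreover $\ip{z(y)}{f}=1$ and $\ip{z(y)}{\iota(y')}=\ip{y}{y'}$. For a unit vector $y$ we have $\|z(y)\|_F^2=\prod_j(1+\|y_j\|^2)\le e<3$.

Let $b=kq\nu$, and take $e^{b/8}$ or more points of $\{\pm1\}^b$ at pairwise distance at least $b/4$. Split each point $\sigma$ into vectors $\sigma_{s,i}\in\{\pm1\}^\nu$, with $1\le s\le k$ and $1\le i\le q$. Its prefix is
\[
\cA_s=e_{s,0}\otimes f+\frac1{\sqrt{q\nu}}\sum_{i=1}^qe_{s,i}\otimes\iota(\sigma_{s,i}),\qquad s=1,\dots,k .
\]
These slices are orthogonal and have squared norm $2$, so we may take $\lambda=2$.

Consider two distinct points $\sigma$ and $\sigma'$. For each $s$, choose $i_s$ to maximize the Hamming distance between $\sigma_{s,i}$ and $\sigma'_{s,i}$, and call this distance $h_s$. Then $h_s\le\nu$ and $\sum_sh_s\ge k\nu/4$. Choose a unit vector $y^s$ with $\ip{y^s}{\sigma_{s,i_s}-\sigma'_{s,i_s}}=2\sqrt{h_s}$. Put $z_s=z(y^s)$ and
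\[
w_s^\pm=\frac{(e_{s,0}\pm e_{s,i_s})\otimes z_s}{\sqrt2\,\|z_s\|_F},\qquad S_\pm=\mathrm{span}\{w_1^\pm,\dots,w_k^\pm\}.
\]
For each sign these are $k$ orthonormal outer products. So $S_+$ and $S_-$ are rank-$k$ models in all three formats. We have $\ip{\cA_s}{w_{s'}^\pm}=0$ for $s\ne s'$, and
\[
\ip{\cA_s}{w_s^\pm}=\frac{1\pm\ip{y^s}{\sigma_{s,i_s}}/\sqrt{q\nu}}{\sqrt2\,\|z_s\|_F}.
\]
Taking the difference of the squares, and subtracting the same expression for $\sigma'$, gives
\[
g=\sum_s\frac{4\sqrt{h_s}}{\|z_s\|_F^2\sqrt{q\nu}}\ge\frac4{3\sqrt q}\sum_s\frac{h_s}\nu\ge\frac k{3\sqrt q}\ge\frac{100}3\eps k>16\eps\lambda k .
\]
By Lemma~\ref{lem:sep}, all these prefixes lead to different states. This requires at least $b/8$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Embed $\RR^k\otimes\RR^{q+1}$ in mode~3, and fix a unit vector in each mode $j\ge4$. This embeds $H'\otimes\RR^{q+1}$ in $H$, where $H'=\RR^{n_2}\otimes\RR^k$. Let $e_0,\dots,e_q$ be the standard basis of $\RR^{q+1}$. Choose orthonormal vectors $x_1,\dots,x_k\in H'$, and identify their orthogonal complement with $\RR^\nu$, where $\nu=k(n_2-1)\ge k$.

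Let $V$ be a $\nu\times k$ matrix with independent uniform entries $\pm\nu^{-1/2}$. Its norm is at most twice the maximum of $u^TVu'$ over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^\nu$ and $9^k$ points. Hoeffding's inequality gives
\[
\Pr(\|V\|>8)\le9^{2\nu}e^{-8\nu}<0.05 .
\]
Put $b=kq\nu$. Among all tuples $(V_1,\dots,V_q)$ of such matrices, those with every $\|V_i\|\le8$ have density at least $0.95^q\ge e^{-b/16}$. So at least $e^{b/16}$ of them are at pairwise Hamming distance at least $b/4$. The prefix of such a tuple is
\[
\cA_s=x_s\otimes e_0+\frac1{\sqrt q}\sum_{i=1}^qV_i(:,s)\otimes e_i,\qquad s=1,\dots,k .
\]
The matrix of inner products of these slices is $I+q^{-1}\sum_iV_i^TV_i$, so we may take $\lambda=65$.

For two distinct tuples there is an index $i$ such that $V_i$ and $V_i'$ differ in at least $k\nu/4$ entries. Then $\|V_i-V_i'\|_F^2\ge k$ and $\|V_i-V_i'\|\le16$, so $\|V_i-V_i'\|_*\ge k/16$. Choose $Y\in\RR^{\nu\times k}$ with orthonormal columns $y_s$ such that $\ip{Y}{V_i-V_i'}=\|V_i-V_i'\|_*$. Put
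\[
w_s^\pm=\tfrac12(x_s+y_s)\otimes(e_0\pm e_i),\qquad S_\pm=\mathrm{span}\{w_1^\pm,\dots,w_k^\pm\}.
\]
For each sign these $k$ vectors are orthonormal, and all their mode-3 fibers lie in the $k$-dimensional space $\RR^k\otimes(e_0\pm e_i)$. Hence $S_+$ and $S_-$ are rank-$k$ TT models. Since
\[
\ip{\cA_s}{w_{s'}^\pm}=\tfrac12\big(\mathbf 1_{s=s'}\pm q^{-1/2}\ip{V_i(:,s)}{y_{s'}}\big),
\]
only the terms with $s=s'$ contribute to the difference of the squares. Therefore
\[
g=\frac{\ip{Y}{V_i-V_i'}}{\sqrt q}\ge\frac{k}{16\sqrt q}\ge1250\,\eps k>16\eps\lambda k .
\]
By Lemma~\ref{lem:sep}, at least $b/16=k^2q(n_2-1)/16$ bits are needed.
\end{proof}

\section{Conclusion}

Applying the FD contraction at every node of a dimension tree gives a deterministic one-pass sketch with relative error for the CP, Tucker and TT formats. For fixed order and large mode sizes its memory is optimal up to the word size, and the optimal dependence on the accuracy is $\eps^{-2}$. The results are theoretical: the constants have not been optimized, and no experiments are reported. It remains open whether the factor $\min\{p^2,\log^2n_1\}$ in the leading term can be removed, whether the additive terms can be reduced, and whether comparable deterministic bounds hold when entries arrive in an arbitrary order.

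\end{document}
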